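\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage{tikz}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[The limits of adaptive stepsizes for SGD]
{Stochastic gradient descent with adaptive stepsizes: a sharp threshold for linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zeng, Han, Su and Xie showed that an adaptive stepsize makes the randomized Kaczmarz method converge linearly on inconsistent linear systems, and they proposed extending this to stochastic gradient descent (SGD) for general convex and strongly convex functions. We determine how far such an extension can go. Let each iteration use $d$ of the $m$ component gradients at the current point of $\R^n$, each with its own real stepsize. We prove that linear convergence is attainable on all smooth strongly convex sums if and only if $d\geq\min\{m,n\}$. Below this threshold, one fixed problem forces an error of order $1/k$ for every choice of batches and stepsizes, even if the stepsizes are negative, unbounded, or computed from the solution. For ordinary SGD, two functions on the plane suffice. We also give a two-valued stepsize rule for i.i.d.\ sampling that, for fixed $m$, attains the optimal complexity in both the strongly convex and the convex case.
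\end{abstract}

\maketitle

\section{Introduction}

Least squares and empirical risk minimization are both instances of the finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\frac1m\sum_{i=1}^m f_i(x).
\end{equation}
The simplest method that touches one component at a time is \emph{stochastic gradient descent} (SGD),
\begin{equation}\label{sgd}
x^{k+1}=x^k-\lambda_k\nabla f_{i_k}(x^k).
\end{equation}
For least squares it is the \emph{randomized Kaczmarz} (RK) method. With a constant stepsize, RK converges linearly on consistent systems \cite{SV09}, but on inconsistent ones it only reaches a neighborhood of the solution \cite{Nee10}. Decreasing schedules restore convergence at a sublinear rate \cite{MM23,Whi26}. The usual way to regain a linear rate is \emph{variance reduction} \cite{LSB12,JZ13}, which corrects the search direction with gradients from earlier points.

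Zeng, Han, Su and Xie \cite{ZHSX23} found that for least squares the direction can be left alone. Their \emph{RK method with adaptive stepsizes} (RKAS) has the form \eqref{sgd} and converges linearly on every linear system. They closed by proposing the design of such stepsizes for general convex and strongly convex functions. This raises two questions. Can adaptive stepsizes replace variance reduction? If they cannot, what is the best rate that they can deliver?

Earlier work leaves both questions open. Line searches and Polyak-type stepsizes give linear rates under interpolation, that is, when all components share a minimizer \cite{Vas19,JS23}, and for constant stepsizes a growth condition of this kind is needed \cite{CV19}. Oracle lower bounds cannot exclude a linear rate, since variance-reduced methods attain one, unless they withhold information such as the index of the sampled component \cite{Arj17}. The sharp analyses in \cite{BZ26,GS26} concern schedules fixed in advance. Closest to our work are the lower bounds for SGD without replacement \cite{SS20,RLP22,CLY23}. In particular, Cha, Lee and Yun \cite{CLY23} proved that the objective gap after $k$ steps can be of order $L\sigma^2/(\mu^2k^2)$ for arbitrary permutations, where $L$, $\mu$ and $\sigma$ measure smoothness, strong convexity and noise. They assume a constant stepsize, so their result does not apply to a rule like RKAS, which consults the whole problem at each step.

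In this paper we answer both questions with no restriction on the stepsizes. We also let each step use a batch of $d$ components, with a separate stepsize for each.
\begin{enumerate}
\item Linear convergence is attainable on all smooth strongly convex sums exactly when $d\geq\min\{m,n\}$ (Corollary \ref{cor-threshold}). For smaller $d$, even for $d=m-1$, there is one problem on which \emph{every} choice of batches and real stepsizes leaves an error of order $\sqrt{\kappa}\,\sigma/(\mu k)$, where $\kappa=L/\mu$ (Theorem \ref{thm-lower}).
\item For fixed $m$ this bound is sharp in all other parameters. It is attained by \eqref{sgd} with i.i.d.\ indices and an adaptive rule that stores one scalar per component. The same rule is optimal for convex problems (Corollaries \ref{cor-sc} and \ref{cor-cvx}).
\item The obstruction is geometric: all component gradients of the hard problem are tangent to one curved hypersurface. Conversely, if the components are $C^2$ near the solution and have no common tangent submanifold through it, then stepsizes alone do give a linear rate (Theorem \ref{thm-converse}).
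\end{enumerate}

Section 2 fixes the setting. The lower bound is proved in Section 3, and the positive results in Section 4. Section 5 records what remains open.

\section{Preliminaries}

\subsection{Notations}
We write $[m]=\{1,\ldots,m\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $v^\perp$ for the orthogonal complement of a vector $v$. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. A convex $L$-smooth function $g$ satisfies \cite[Theorem 2.1.5]{Nes04}
\begin{equation}\label{smooth}
\frac1{2L}\|\nabla g(x')-\nabla g(x)\|^2\leq g(x')-g(x)-\langle\nabla g(x),x'-x\rangle\leq\frac L2\|x'-x\|^2 .
\end{equation}

\subsection{The problem class}
Let $\mathcal F_{m,n}(L,\mu,\sigma)$ be the set of problems \eqref{prob} in which each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex with a minimizer $x_*$ such that
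$$
\frac1m\sum_{i=1}^m\|\nabla f_i(x_*)\|^2\leq\sigma^2 .
$$
We put $f_*=f(x_*)$ and $\kappa=L/\mu$. Except in Corollary \ref{cor-cvx}, we assume $\mu>0$. This is the standard class on which variance-reduced methods converge linearly \cite{JZ13}.

\subsection{RKAS and general stepsize rules}
For $Ax=b$, RKAS draws the row $A_{i,:}$ with probability $\|A_{i,:}\|^2/\|A\|_F^2$ and minimizes $\|Ax-b\|$ on the line $x^k+\R A_{i,:}^\top$. Its guarantee is as follows, where $A^\dagger$ is the pseudoinverse and $\sigma_{\min}(A)$ the least nonzero singular value.

\begin{theorem}[\cite{ZHSX23}, Theorem 3.1]\label{thm-rkas}
For every $A\neq0$ and $b$, the RKAS iterates started from $x^0=0$ satisfy
$$
\E\|Ax^k-AA^\dagger b\|^2\leq\Big(1-\frac{\sigma_{\min}^4(A)}{\|A\|^2\|A\|_F^2}\Big)^k\|AA^\dagger b\|^2 .
$$
\end{theorem}

To cover every possible analogue of this rule, we constrain only the directions.

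\begin{definition}
A sequence $\{x^k\}$ is \emph{$d$-admissible} for \eqref{prob} if for each $k$ there are a set $I_k\subset[m]$ with $|I_k|\leq d$ and numbers $\lambda_{k,i}\in\R$ such that
\begin{equation}\label{adm}
x^{k+1}=x^k-\sum_{i\in I_k}\lambda_{k,i}\nabla f_i(x^k).
\end{equation}
\end{definition}

Every realization of \eqref{sgd} is $1$-admissible, whatever the sampling and the stepsizes. Larger $d$ covers mini-batches with arbitrary weights.

\section{The limits of adaptive stepsizes for SGD}

Our main result is the following.

\begin{theorem}\label{thm-lower}
For every $d\geq1$ there is a constant $C\geq1$, depending only on $d$, with the following property. Let $m,n>d$, $\sigma>0$ and $\kappa=L/\mu\geq C$. Then there are a problem in $\mathcal F_{m,n}(L,\mu,\sigma)$ and a unit vector $e$ such that every $d$-admissible sequence with $R:=\langle e,x^0-x_*\rangle>0$ satisfies
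\begin{equation}\label{lower}
\|x^k-x_*\|\geq\frac12\max\left\{R\exp\Big(-\frac{Ck}{\kappa}\Big),\ \Big(\frac1R+\frac{C\mu k}{\sqrt\kappa\,\sigma}\Big)^{-1}\right\}\qquad\text{for all }k\geq0 .
\end{equation}
\end{theorem}

The problem does not depend on $k$, on $x^0$ or on the stepsizes, and \eqref{lower} holds for every realization. The condition $m,n>d$ cannot be weakened.

\begin{corollary}\label{cor-threshold}
Let $1\leq d\leq m$ and $\sigma>0$.
\begin{enumerate}
\item[(i)] Suppose $d\geq\min\{m,n\}$. Draw the sets $I_k$ independently and uniformly among the subsets of size $d$, and choose the stepsizes in \eqref{adm} to minimize $f(x^{k+1})$. Then, on every problem in $\mathcal F_{m,n}(L,\mu,\sigma)$,
$$
\E[f(x^k)-f_*]\leq\Big(1-\kappa^{-1}\tbinom md^{-1}\Big)^k\big(f(x^0)-f_*\big).
$$
\item[(ii)] Suppose $d<\min\{m,n\}$ and $\kappa\geq C$. Then there are a problem in $\mathcal F_{m,n}(L,\mu,\sigma)$ and an open half-space of initial points from which every $d$-admissible sequence has $\liminf_k k\|x^k-x_*\|>0$.
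\end{enumerate}
\end{corollary}

\begin{proof}
The vectors $\nabla f_i(x^k)$ span a space of dimension at most $\min\{m,n\}$. In case (i), some batch of size $d$ therefore spans this space, which contains $\nabla f(x^k)$. If that batch is drawn, the step is at least as good as $-\nabla f(x^k)/L$, which reduces $f-f_*$ by the factor $1-1/\kappa$. No other batch increases $f$. This proves (i), and (ii) follows from \eqref{lower}.
\end{proof}

\subsection{A geometric interpretation}
A model in the plane shows the mechanism. Write $x=(u,t)$, and let $h=t+u^2/2$ be the height above the parabola $\Gamma=\{h=0\}$. The fields $X_\pm=(\pm1,\,h\mp u)$ are both tangent to $\Gamma$, and their average is $(0,h)$. For every real $\lambda$,
$$
h(x-\lambda X_\pm)=h-\lambda h+\frac{\lambda^2}{2}\geq h-\frac{h^2}{2}.
$$
A step gains $\lambda h$ from the average field, but it loses $\lambda^2/2$ because $\Gamma$ bends away from a straight line; see Figure \ref{fig}. The best compromise gains only $h^2/2$, which leads to $h\gtrsim1/k$. The loss is the familiar drift of Euler's method off a curved invariant set \cite{HLW06}.

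\begin{figure}[hptb]
\centering
\begin{tikzpicture}
\draw[thick,domain=-3:3,smooth] plot (\x,{-0.12*\x*\x});
\draw[dashed,domain=-3:3,smooth] plot (\x,{0.8-0.12*\x*\x});
\draw (-3,0.2)--(3,1.64);
\filldraw (0,0) circle [radius=1.2pt] (1,1.16) circle [radius=1.2pt] (-1,0.68) circle [radius=1.2pt];
\draw (0,-0.3) node {$x_*$} (1,1.5) node {$x^k$} (-1,1.05) node {$x^{k+1}$} (3.3,-1.1) node {$\Gamma$};
\draw (4.5,1.7) node {$x^k+\R\nabla f_i(x^k)$};
\end{tikzpicture}
\caption{The entire search line stays above $\Gamma$. The lowest level of $h$ that it touches (dashed) is only slightly below that of $x^k$.}
\label{fig}
\end{figure}

The model is not a proof. The fields $X_\pm$ are not gradients, and the inequality allows the iterate to cross $\Gamma$ once $h>2$. Since the stepsizes are unbounded, we need globally smooth convex functions whose search spaces miss $\Gamma$ from \emph{every} point above it.

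\subsection{The hard problem}
We work in $\R^{d+1}$, with variable $z$ and last coordinate vector $e$. Let $v_1,\ldots,v_{d+1}\in e^\perp$ be the vertices of a regular simplex, so that
$$
\|v_i\|=1,\qquad\langle v_i,v_j\rangle=-1/d\quad(i\neq j),\qquad \textstyle\sum_i v_i=0 .
$$
The Gram matrix of any $d$ or fewer of them has least eigenvalue at least $1/d$. Define
$$
r=\sqrt{1+\|z\|^2},\qquad\Psi(z)=r-1-\log\frac{1+r}2,\qquad y=\nabla\Psi(z)=\frac z{1+r}.
$$
Then $1-\|y\|^2=2/(1+r)$ and $(r-1)/2\leq\Psi\leq r-1\leq\|z\|$. Moreover,
\begin{equation}\label{conj}
\Psi(z)=\max_{\|w\|<1}\big\{\langle w,z\rangle+\log(1-\|w\|^2)\big\},\quad\text{with maximizer }w=y,
\end{equation}
because the maximand is concave and stationary at $y$. Differentiating $y$ shows that
\begin{equation}\label{hess}
(1+r)\nabla^2\Psi(z)\ \text{has eigenvalue $1$ on $z^\perp$ and eigenvalue $1/r$ along $z$.}
\end{equation}
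The corresponding eigenvalues of $\nabla^2r$ are $1/r$ and $1/r^3$, so $\nabla^2r\preceq2\nabla^2\Psi\preceq (2/r)I$.

Fix $a=1/(8d)$ and $\gamma=a/20$. For a parameter $0<\beta\leq\gamma/8$, which will be of order $1/\kappa$, put
$$
\Lambda=\operatorname{diag}(1,\ldots,1,\beta),\qquad h(z)=\langle e,z\rangle+\beta\Psi(z),\qquad p=e+\Lambda y .
$$
After a final rescaling, steps will be taken along $\Lambda$ times the gradients. Since $\Lambda\nabla h=\beta p$, a direction $\Lambda g$ is tangent to the level set of $h$ exactly when $\langle p,g\rangle=0$. We have $\|p\|\leq2$, $\langle p,v_i\rangle=\langle y,v_i\rangle$ and $|\langle p,\nabla h\rangle-1|\leq3\beta$. Hence the equation
\begin{equation}\label{tangent}
\langle p,\ v_i+\gamma y+t_i\nabla h\rangle=0
\end{equation}
defines a function $t_i(z)$, and
\begin{equation}\label{ti}
|t_i+\langle y,v_i\rangle|\leq\frac{3\beta+2\gamma}{1-3\beta}\leq3\gamma .
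\end{equation}
Fix a nondecreasing $C^\infty$ function $\chi\leq a/2$ with $\chi(t)=t$ for $t\leq a/4$. Let $S=[-2,a]$, and set
$$
s_i(z)=\chi(t_i(z)),\qquad\phi_i(z,s)=r\,\frac{(s-s_i(z))^2}{2(a-s_i(z))}\qquad(s\in S).
$$
By \eqref{ti}, $s_i\in S$ and $a/2\leq a-s_i\leq2$. Below, $\nabla\phi_i$ denotes the gradient in $z$ with $s$ held fixed.

\begin{lemma}\label{lem-phi}
There is $M\geq1$, depending only on $d$, such that for all $z$, all $s\in S$ and all $\beta\in(0,\gamma/8]$,
\begin{gather*}
0\leq\phi_i\leq Mr,\qquad\|\nabla s_i\|\leq M/r,\qquad\|\partial_s\nabla\phi_i\|\leq M,\\
\|\nabla\phi_i(z,s)\|\leq M|s-s_i(z)|,\qquad-M\nabla^2\Psi\preceq\nabla^2\phi_i\preceq M\nabla^2\Psi .
\end{gather*}
\end{lemma}

\begin{proof}
For $Z=(z,z_0)\neq0$ with $z_0\geq0$, replace $r$ by $\|Z\|$ and $y$ by $z/(z_0+\|Z\|)$ in the definitions of $p$, $\nabla h=e+\beta y$, $t_i$, $s_i$ and $\phi_i$. Nothing changes at $z_0=1$. The extended $s_i$ and $\phi_i$ are positively homogeneous in $Z$, of degrees $0$ and $1$ respectively. All denominators stay positive, so both functions are smooth in $(Z,s,\beta)$ near the compact set $\{\|Z\|=1,\,z_0\geq0\}\times S\times[0,\gamma/8]$. Their derivatives up to order two are bounded on this set, and homogeneity gives the first three estimates. The fourth follows from the third, since $\nabla\phi_i(z,s)=0$ at $s=s_i(z)$.

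Homogeneity also gives $(\nabla_Z^2\phi_i)Z=0$ and $\|\nabla_Z^2\phi_i\|\leq M'/\|Z\|$ for some $M'=M'(d)$. Therefore
$$
\pm\nabla_Z^2\phi_i\preceq\frac{M'}{\|Z\|}\Big(I-\frac{ZZ^\top}{\|Z\|^2}\Big)=M'\,\nabla_Z^2\|Z\| .
$$
Restricting to $z_0=1$ yields $\pm\nabla^2\phi_i\preceq M'\nabla^2r\preceq2M'\nabla^2\Psi$.
\end{proof}

Put $\delta=\gamma/(8M)$ and $B=20/\delta^2$. From now on we assume $0<\beta\leq1/(2B)$, which implies $\beta\leq\gamma/8$. For $i\in[d+1]$, the components are
\begin{equation}\label{def-F}
\boxed{\begin{gathered}
G_i(z)=\langle v_i,z\rangle+\gamma\big(1+\Psi(z)\big)+\max_{s\in S}\big\{s\,h(z)-\delta\phi_i(z,s)\big\},\\
F_i(z)=\tfrac12\max\{G_i(z),0\}^2 .
\end{gathered}}
\end{equation}
The maximand is a strictly concave quadratic in $s$. Its maximizer is
\begin{equation}\label{shat}
\hat s_i(z)=\text{the projection of }\ s_i+(a-s_i)\frac h{\delta r}\ \text{ onto }S .
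\end{equation}
Since the maximizer is unique, Danskin's theorem shows that $G_i$ is $C^1$, with
\begin{equation}\label{grad}
\nabla G_i=v_i+\gamma y+\hat s_i\nabla h-\delta\nabla\phi_i(z,\hat s_i)=v_i+\hat s_ie+\rho_i,
\end{equation}
where $\|\rho_i\|\leq\gamma+2\beta+3\delta M\leq2\gamma$. In particular, $\|\nabla G_i\|\leq4$.

\begin{lemma}\label{lem-class}
There are $L_0,\mu_0>0$, depending only on $d$, such that each $F_i$ is convex and $L_0$-smooth and $\sum_iF_i$ is $\mu_0$-strongly convex. Moreover $\nabla F_i(0)=\gamma v_i$, so $\sum_iF_i$ is minimized at $0$.
\end{lemma}

\begin{proof}
At $z=0$ we have $y=0$ and $h=t_i=s_i=\hat s_i=0$. Hence $G_i(0)=\gamma$ and $\nabla G_i(0)=v_i$, which gives the last assertion.

\emph{Convexity.} For fixed $s\in S$, the Hessian of $\frac\gamma2\Psi+sh-\delta\phi_i(\cdot,s)$ is at least $(\frac\gamma2-2\beta-\delta M)\nabla^2\Psi\succeq0$. Taking the maximum over $s$ shows that $G_i-\frac\gamma2\Psi$ is convex. Hence $G_i$ and $F_i$ are convex.

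\emph{Smoothness.} The implied constants here depend only on $d$. The functions $s_i$ and $h/r$ are bounded and have gradients of size $O(1/r)$. By \eqref{shat}, $\hat s_i$ has local Lipschitz constant $O(1/r)$. By \eqref{grad}, \eqref{hess} and Lemma \ref{lem-phi}, so does $\nabla G_i$. Since $\|\nabla G_i\|\leq4$ and $|G_i|=O(r)$, the map $\nabla F_i=\max\{G_i,0\}\nabla G_i$ has Lipschitz constant $O(1)$.

\emph{Strong convexity.} As the gradients are Lipschitz, it suffices to bound $\sum_j\nabla^2F_j$ from below at points $z$ where all $\nabla G_j$ and $\nabla F_j$ are differentiable, which is almost everywhere. Choose $i$ with $\langle v_i,z\rangle\geq0$. Taking $s=0$ in \eqref{def-F} gives
$$
G_i(z)\geq\frac\gamma2(1+r)-\delta Mr=\frac\gamma8(3r+4)\geq\frac\gamma4(1+r).
$$
Since $\nabla^2G_i\succeq\frac\gamma2\nabla^2\Psi$, it follows that
\begin{equation}\label{sc}
\sum_j\nabla^2F_j\succeq\nabla^2F_i\succeq\nabla G_i\nabla G_i^\top+\frac{\gamma^2}8(1+r)\nabla^2\Psi .
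\end{equation}
If $r\leq4$, the right side is at least $\gamma^2I/32$ by \eqref{hess}. If $r>4$, convexity gives
$$
\langle\nabla G_i,z\rangle\geq G_i(z)-G_i(0)\geq\frac\gamma8(3r-4)\geq\frac\gamma4\|z\| .
$$
Write an arbitrary vector as $\zeta=\alpha z/\|z\|+\zeta_\perp$ with $\zeta_\perp\in z^\perp$. Then $\frac\gamma4|\alpha|\leq|\langle\nabla G_i,\zeta\rangle|+4\|\zeta_\perp\|$. So $\|\zeta\|^2$ is at most a constant times $\langle\nabla G_i,\zeta\rangle^2+\frac{\gamma^2}8\|\zeta_\perp\|^2$, and by \eqref{hess} this sum is at most the quadratic form of the right side of \eqref{sc} at $\zeta$.
\end{proof}

\subsection{Analysis of an arbitrary step}
The next lemma is the global form of the inequality in Section 3.1. Its proof finds an affine minorant of $h$ that is constant on the whole search space and nearly exact at the current point.

\begin{lemma}\label{lem-step}
Let $h(z)>0$, and let $z^+=z-\Lambda\sum_{i\in I}\lambda_i\nabla F_i(z)$ with $|I|\leq d$ and $\lambda_i\in\R$. Then
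$$
h(z^+)\geq h(z)-B\beta\min\{h(z),h(z)^2\}.
$$
\end{lemma}

\begin{proof}
All functions are evaluated at $z$ unless stated otherwise. If $G_i\leq0$ then $\nabla F_i=0$, so we may assume that $I\neq\emptyset$ and that $G_i>0$ for all $i\in I$. Put $\theta=\min\{1,h/(\delta r)\}\in(0,1]$. By \eqref{shat},
\begin{equation}\label{theta}
\hat s_i=s_i+\theta(a-s_i).
\end{equation}

\emph{Step 1.} We claim that for $i\in I$,
\begin{equation}\label{claim}
\langle(1-\theta)p+\theta e,\ \nabla G_i\rangle=\theta\pi_i\quad\text{with}\quad|\pi_i|\leq2a .
\end{equation}
If $\theta=1$, then $\pi_i=a+\langle e,\rho_i\rangle$ by \eqref{grad}, and the claim holds.

Let $\theta<1$, so that $0<h<\delta r$. By \eqref{def-F}, $0<G_i\leq\langle v_i,z\rangle+\gamma r+a\delta r$, and therefore $\langle v_i,y\rangle>-2\gamma$. Now \eqref{ti} gives $t_i<5\gamma=a/4$, whence $s_i=t_i$. Combining \eqref{tangent}, \eqref{grad}, \eqref{theta} and Lemma \ref{lem-phi}, we get
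$$
\langle p,\nabla G_i\rangle=(\hat s_i-s_i)\langle p,\nabla h\rangle-\delta\langle p,\nabla\phi_i(z,\hat s_i)\rangle=\theta(a-s_i)(1+\epsilon_i),
$$
with $|\epsilon_i|\leq3\beta+2\delta M\leq\gamma$. Since $(1-\theta)(a-s_i)+\hat s_i=a$, this gives
$$
\pi_i=a+(1-\theta)(a-s_i)\epsilon_i+\langle e,\rho_i\rangle .
$$
Thus $|\pi_i|\leq a+4\gamma\leq2a$.

\emph{Step 2.} The map $\xi\mapsto(\langle\xi,v_i\rangle)_{i\in I}$ from $e^\perp$ to $\R^I$ is onto, with least singular value at least $1/\sqrt d$. By \eqref{grad}, the map $\xi\mapsto(\langle\xi,\nabla G_i\rangle)_{i\in I}$ differs from it in norm by at most $2\gamma\sqrt d\leq1/(2\sqrt d)$. Hence there is $\xi\in e^\perp$ with
$$
\langle\xi,\nabla G_i\rangle=-\pi_i\quad(i\in I),\qquad\|\xi\|\leq2\sqrt d\cdot2a\sqrt d=\frac12 .
$$
Let $w=(1-\theta)y+\theta\xi$, so that $\|w\|<1$. By \eqref{claim}, the vector
$$
\Lambda(e+\beta w)=\beta\big((1-\theta)p+\theta e+\theta\xi\big)
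$$
is orthogonal to $\nabla G_i$ for all $i\in I$. Therefore $\langle e+\beta w,z^+-z\rangle=0$. Applying \eqref{conj} at $z^+$ and then at $z$, we obtain
$$
h(z^+)\geq\langle e+\beta w,z\rangle+\beta\log(1-\|w\|^2)=h(z)-\beta D,
$$
where
$$
D=-\langle w-y,z\rangle-\log\frac{1-\|w\|^2}{1-\|y\|^2}.
$$

\emph{Step 3.} It remains to bound $D$. Put $\Delta=w-y$ and $\tau=-\langle z,\Delta\rangle-\frac{1+r}2\|\Delta\|^2$. From $1-\|y\|^2=2/(1+r)$ we get $(1-\|w\|^2)/(1-\|y\|^2)=1+\tau$, so
$$
D=\tau-\log(1+\tau)+\frac{1+r}2\|\Delta\|^2 .
$$
By concavity, $1-\|w\|^2\geq(1-\theta)(1-\|y\|^2)+\frac34\theta\geq\frac34(1-\|y\|^2)$. Thus $\tau\geq-1/4$, and in this range $\tau-\log(1+\tau)\leq\min\{|\tau|,\tau^2\}$.

Let $\vartheta=\theta r$. Since $\|\Delta\|\leq3\theta/2$ and $\theta\leq\min\{1,\vartheta\}$, we have $\frac{1+r}2\|\Delta\|^2\leq\frac94\min\{\vartheta,\vartheta^2\}$ and $|\tau|\leq4\vartheta$. Hence $D\leq20\min\{\vartheta,\vartheta^2\}$. Finally, $\vartheta\leq h/\delta$ gives $D\leq B\min\{h,h^2\}$.
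\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Split $[m]$ into groups $J_1,\ldots,J_{d+1}$ whose sizes differ by at most one, so that $\omega_j:=m/|J_j|\leq2(d+1)$. Set
$$
\alpha=\frac L{2(d+1)L_0},\qquad\beta=\frac\mu{\alpha\mu_0}=\frac{2(d+1)L_0}{\mu_0\,\kappa},\qquad\ell=\frac{L_0\sigma}{\gamma L}.
$$
If $C$ is large enough, then $\kappa\geq C$ implies $\beta\leq1/(2B)$. Write $x=(x',x'')\in\R^{d+1}\times\R^{n-d-1}$, regard $e$ as a vector of $\R^n$, and define
$$
f_i(x)=\alpha\ell^2\omega_j\,F_j\big(\Lambda^{1/2}x'/\ell\big)+\frac\mu2\|x''\|^2\qquad(i\in J_j).
$$
By Lemma \ref{lem-class}, each $f_i$ is convex and $L$-smooth. Their average is $\alpha\ell^2\sum_jF_j(\Lambda^{1/2}x'/\ell)+\frac\mu2\|x''\|^2$, which is $\mu$-strongly convex with minimizer $x_*=0$. Also $\|\nabla f_i(0)\|=\alpha\ell\omega_j\gamma\leq\sigma$. So the problem belongs to $\mathcal F_{m,n}(L,\mu,\sigma)$.

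Let $\{x^k\}$ be $d$-admissible, and put $z^k=\Lambda^{1/2}(x^k)'/\ell$ and $h_k=h(z^k)$. Each step $z^k\to z^{k+1}$ has the form required by Lemma \ref{lem-step}. Since $0\leq\Psi(z)\leq\|z\|$,
\begin{equation}\label{h-dist}
h_0\geq\sqrt\beta R/\ell>0,\qquad h_k\leq2\sqrt\beta\,\|x^k\|/\ell .
\end{equation}
By induction, Lemma \ref{lem-step} gives $h_{k+1}\geq(1-B\beta)h_k\geq h_k/2>0$ and
$$
\frac1{h_{k+1}}-\frac1{h_k}=\frac{h_k-h_{k+1}}{h_kh_{k+1}}\leq2B\beta .
$$
Hence $h_k\geq h_0\exp(-2B\beta k)$ and $h_k\geq(1/h_0+2B\beta k)^{-1}$. Together with \eqref{h-dist}, this yields
$$
\|x^k\|\geq\frac12\max\left\{R\exp(-2B\beta k),\ \Big(\frac1R+\frac{2B\beta^{3/2}k}\ell\Big)^{-1}\right\}.
$$
Up to factors depending only on $d$, $\beta$ equals $1/\kappa$ and $\beta^{3/2}/\ell$ equals $\mu/(\sqrt\kappa\,\sigma)$. This proves \eqref{lower}.
\end{proof}

\begin{remark}
The slow rate is not caused by a singularity at the solution. Near $0$ we have $s_i=t_i$ and $G_i>0$, and the projection in \eqref{shat} is inactive. The components are therefore real-analytic near $x_*$.
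\end{remark}

\section{Optimal adaptive stepsizes for SGD}

We now show that Theorem \ref{thm-lower} is matched by single-sample SGD with i.i.d.\ indices. Algorithm \ref{alg} records the total stepsize $c_i$ given to each component. It takes a longer step when the sampled component is behind its share, and a shorter one otherwise.

\begin{algorithm}[htpb]
\caption{SGD with balanced stepsizes \label{alg}}
\begin{algorithmic}
\Require $x^0\in\R^n$, $0<\eta\leq1/(2L)$, $k=0$ and $c^0=0\in\R^m$.
\begin{enumerate}
\item[1:] Draw $i_k$ uniformly from $[m]$, independently of the past.
\item[2:] Set $\lambda_k=3\eta/2$ if $c^k_{i_k}\leq k\eta/m$, and $\lambda_k=\eta/2$ otherwise.
\item[3:] Set $x^{k+1}=x^k-\lambda_k\nabla f_{i_k}(x^k)$. Obtain $c^{k+1}$ by adding $\lambda_k$ to entry $i_k$ of $c^k$.
\item[4:] Increase $k$ by one, and repeat from Step 1 until the iteration budget is spent.
\end{enumerate}
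\Ensure The iterate $x^k$.
\end{algorithmic}
\end{algorithm}

Rates of the orders obtained below are known for random reshuffling, where the order of the components is controlled \cite{GOP21,MKR20,Liu26}. Here only the stepsize is controlled. The aim of keeping the accumulated noise small comes from work on example ordering \cite{LGD22}, and our shifted iterates follow \cite{MKR20}. Weights computed from the sampling history are also used in federated learning \cite{WJ24}.

\subsection{Convergence analysis}

\begin{theorem}\label{thm-upper}
On every problem in $\mathcal F_{m,n}(L,\mu,\sigma)$, Algorithm \ref{alg} satisfies
$$
\E\|x^k-x_*\|^2\leq2\Big(1-\frac{\mu\eta}2\Big)^k\|x^0-x_*\|^2+2560\,\kappa m\eta^2\sigma^2 .
$$
\end{theorem}

\begin{proof}
Let $g_i=\nabla f_i(x_*)$, $q_i^k=k/m-c_i^k/\eta$ and $u^k=\sum_ic_i^kg_i$. Since $\sum_ig_i=0$, we have $u^k=-\eta\sum_iq_i^kg_i$.

We first bound $u^k$. Given the past, the increment $\Delta=q_i^{k+1}-q_i^k$ has mean $-1/(2m)$ if $q_i^k\geq0$, and mean $1/(2m)$ otherwise. Also $|\Delta|\leq3/2$, and its conditional second moment is at most $9/(4m)$. For $V_k=\cosh(q_i^k/4)$, Taylor's theorem gives
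$$
\E[V_{k+1}\mid i_0,\ldots,i_{k-1}]\leq V_k-\frac{|\sinh(q_i^k/4)|}{8m}+\frac{9\exp(3/8)}{128m}V_k\leq\Big(1-\frac1{48m}\Big)V_k+\frac1{8m},
$$
where we used $|\sinh|\geq\cosh-1$ and $9\exp(3/8)/128\leq5/48$. By induction $\E V_k\leq6$. Since $V_k\geq1+(q_i^k)^2/32$, it follows that $\E(q_i^k)^2\leq160$. The variables $q_1^k,\ldots,q_m^k$ are exchangeable, and $\sum_{i\neq j}\langle g_i,g_j\rangle=-\sum_i\|g_i\|^2$. Hence, for $m\geq2$,
\begin{equation}\label{u}
\E\|u^k\|^2=\eta^2\big(\E(q_1^k)^2-\E\, q_1^kq_2^k\big)\sum_i\|g_i\|^2\leq320\,m\eta^2\sigma^2 .
\end{equation}
For $m=1$ the bound is trivial, because $u^k=0$.

Let $D_i(x)=f_i(x)-f_i(x_*)-\langle g_i,x-x_*\rangle\geq0$. The average of these functions is $f-f_*$. The points $\tilde x^k=x^k+u^k$ satisfy $\tilde x^{k+1}=\tilde x^k-\lambda_k\nabla D_{i_k}(x^k)$. Apply \eqref{smooth} to $D_i$ at $x=x^k$, with $x'=x_*$ in the left inequality and $x'=\tilde x^k$ in the right one. This gives
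$$
\langle\nabla D_i(x^k),\tilde x^k-x_*\rangle\geq D_i(\tilde x^k)+\frac1{2L}\|\nabla D_i(x^k)\|^2-\frac L2\|u^k\|^2 .
$$
As $\eta/2\leq\lambda_k\leq3\eta/2\leq1/L$, we obtain
$$
\|\tilde x^{k+1}-x_*\|^2\leq\|\tilde x^k-x_*\|^2-\eta D_{i_k}(\tilde x^k)+\tfrac32\eta L\|u^k\|^2 .
$$
The point $\tilde x^k$ is independent of $i_k$, so by \eqref{u},
\begin{equation}\label{rec}
\E\|\tilde x^{k+1}-x_*\|^2\leq\E\|\tilde x^k-x_*\|^2-\eta\,\E[f(\tilde x^k)-f_*]+480\,Lm\eta^3\sigma^2 .
\end{equation}
Using $f(\tilde x^k)-f_*\geq\frac\mu2\|\tilde x^k-x_*\|^2$ and iterating, we find
$$
\E\|\tilde x^k-x_*\|^2\leq(1-\mu\eta/2)^k\|x^0-x_*\|^2+960\,\kappa m\eta^2\sigma^2 .
$$
The theorem follows from \eqref{u} and $\|x^k-x_*\|^2\leq2\|\tilde x^k-x_*\|^2+2\|u^k\|^2$.
\end{proof}

Together, Theorems \ref{thm-lower} and \ref{thm-upper} determine the complexity of SGD over all stepsize rules. In the next two corollaries, $d<\min\{m,n\}$ and $\sigma>0$. The constant $c>0$ depends only on $d$, and $C'$ is absolute.

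\begin{corollary}\label{cor-sc}
Let $\kappa\geq C$ and $0<\varepsilon\leq R/4$. Let $K$ be the least integer such that, for every problem in $\mathcal F_{m,n}(L,\mu,\sigma)$ and every $x^0$ with $\|x^0-x_*\|\leq R$, some random $d$-admissible sequence has $\E\|x^K-x_*\|^2\leq\varepsilon^2$. Then
$$
c\left(\kappa\log\frac R\varepsilon+\frac{\sqrt\kappa\,\sigma}{\mu\varepsilon}\right)\leq K\leq C'\left(\kappa\log\frac R\varepsilon+\frac{\sqrt{m\kappa}\,\sigma}{\mu\varepsilon}\right).
$$
The upper bound is attained by restarting Algorithm \ref{alg}, and it holds for all $\kappa\geq1$.
\end{corollary}

\begin{proof}
Apply \eqref{lower} with $x^0=x_*+Re$. Its two terms give
$$
K\geq\frac{\kappa}{2C}\log\frac R\varepsilon\qquad\text{and}\qquad K\geq\frac{\sqrt\kappa\,\sigma}{4C\mu\varepsilon}.
$$
For the upper bound, let $R_j=2^{-j}R$. In stage $j=1,\ldots,\lceil\log_2(R/\varepsilon)\rceil$, restart Algorithm \ref{alg} from the current point and run it for $\lceil6/(\mu\eta_j)\rceil$ steps with
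$$
\eta_j=\min\Big\{\frac1{2L},\ \frac{R_j}{\sigma\sqrt{5120\,\kappa m}}\Big\}.
$$
Since $2\exp(-3)\leq1/8$, Theorem \ref{thm-upper} and induction bound the mean squared error after stage $j$ by $R_{j-1}^2/8+R_j^2/2=R_j^2$. Summing the stage lengths gives the claim.
\end{proof}

\begin{corollary}\label{cor-cvx}
Let $K\geq1$. Consider the infimum of $\E\min_{k\leq K}(f(x^k)-f_*)$ over random $d$-admissible sequences, and let $\mathcal E_K$ be its supremum over the convex class $\mathcal F_{m,n}(L,0,\sigma)$ and over $\|x^0-x_*\|\leq R$. Then
$$
c\min\left\{LR^2,\ \frac{LR^2}K+\Big(\frac{L\sigma^2R^4}{K^2}\Big)^{1/3}\right\}\leq\mathcal E_K\leq C'\min\left\{LR^2,\ \frac{LR^2}K+\Big(\frac{mL\sigma^2R^4}{K^2}\Big)^{1/3}\right\}.
$$
The upper bound is attained by Algorithm \ref{alg}.
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem \ref{thm-lower} with $x^0=x_*+Re$ and
$$
\mu=\min\left\{\frac LC,\ \max\Big\{\frac LK,\Big(\frac{L\sigma^2}{R^2K^2}\Big)^{1/3}\Big\}\right\}.
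$$
Then $K\leq\kappa$ or $K\leq\sqrt\kappa\,\sigma/(\mu R)$. In either case \eqref{lower} gives $\|x^k-x_*\|\geq\frac12R\exp(-C)$ for all $k\leq K$. Hence $f(x^k)-f_*\geq\frac18\mu R^2\exp(-2C)$.

For the upper bound, note that \eqref{u} and \eqref{rec} did not use strong convexity. By \eqref{smooth}, $f(x^k)-f_*\leq2(f(\tilde x^k)-f_*)+L\|u^k\|^2$. Summing \eqref{rec} therefore gives
$$
\frac1K\sum_{k<K}\E[f(x^k)-f_*]\leq\frac{2R^2}{\eta K}+1280\,Lm\eta^2\sigma^2 .
$$
Take $\eta=\min\{1/(2L),(R^2/(Lm\sigma^2K))^{1/3}\}$, and recall that $f(x^0)-f_*\leq LR^2/2$.
\end{proof}

\subsection{The relationship between RKAS and the lower bound}
Theorems \ref{thm-rkas} and \ref{thm-lower} differ because of curvature. In least squares each component gradient has a fixed direction. The iterates stay in the flat space $\operatorname{Range}(A^\top)$, and the rows span that space. In the hard problem the gradients at $x_*$ span only the tangent space of a curved hypersurface. We close with two results showing that some degeneracy of this kind is needed.

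The first concerns exact line search, which is the direct analogue of RKAS. Its proof is the usual argument for random line searches; compare \cite{SMG13}.

\begin{proposition}
For a problem in $\mathcal F_{m,n}(L,\mu,\sigma)$, suppose that the vectors $\nabla f_i(x_*)$ span $\R^n$, so that
$$
\varsigma:=\min_{\|\nu\|=1}\frac1m\sum_i|\langle\nu,\nabla f_i(x_*)\rangle|>0 .
$$
Run \eqref{sgd} with uniform i.i.d.\ indices and with $\lambda_k$ minimizing $f(x^{k+1})$. Then
$$
\E[f(x^k)-f_*]\leq\Big(1-\frac{\varsigma^2}{9\kappa^2\sigma^2}\Big)^k\big(f(x^0)-f_*\big).
$$
\end{proposition}

\begin{proof}
Fix $x\neq x_*$. Put $\nu=\nabla f(x)/\|\nabla f(x)\|$ and $\Delta^2=\frac1m\sum_i\|\nabla f_i(x)-\nabla f_i(x_*)\|^2$. By \eqref{smooth} and strong convexity, $\Delta^2\leq2L(f(x)-f_*)\leq\kappa\|\nabla f(x)\|^2$. Let $\omega^2$ be the average of $\langle\nu,\nabla f_i(x)\rangle^2/\|\nabla f_i(x)\|^2$ over $i$, with $0/0=0$. The Cauchy--Schwarz and triangle inequalities give
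$$
\omega(\sigma+\Delta)\geq\frac1m\sum_i|\langle\nu,\nabla f_i(x)\rangle|\geq\max\{\varsigma-\Delta,\ \Delta/\sqrt\kappa\}.
$$
Since $\varsigma\leq\sigma$, both cases $\Delta\leq\varsigma/2$ and $\Delta>\varsigma/2$ yield $\omega\geq\varsigma/(3\sqrt\kappa\,\sigma)$. By smoothness, the expected decrease of $f$ in a step from $x$ is at least $\omega^2\|\nabla f(x)\|^2/(2L)\geq\omega^2(f(x)-f_*)/\kappa$.
\end{proof}

The spanning condition always fails when $m\leq n$. Even then, a linear rate is ruled out only if the gradients share a tangent submanifold. The proof uses the maximal rank argument of geometric control theory \cite{Sus73,Kre74}. It shows that suitable stepsizes exist, but gives no practical way to compute them.

\begin{theorem}\label{thm-converse}
Consider a problem in $\mathcal F_{m,n}(L,\mu,\sigma)$ whose components are $C^2$ on an open set $U\ni x_*$. Suppose that there is no $C^1$ submanifold of dimension less than $n$ through $x_*$ to which all the fields $\nabla f_i$ are everywhere tangent. Then, for every $x^0$, there is a rule choosing $\lambda_k$ from $i_0,\ldots,i_k$ for which \eqref{sgd}, with uniform i.i.d.\ indices, converges linearly in mean square.
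\end{theorem}

\begin{proof}
Let $\Phi^i_t$ be the flow of $-\nabla f_i$. For a word $j_1,\ldots,j_N$, consider
$$
P(t)=\Phi^{j_N}_{t_N}\circ\cdots\circ\Phi^{j_1}_{t_1}(x_*)
$$
on the open set of $t\in\R^N$ for which the whole trajectory stays in $U$. This map is $C^1$. Choose a word and a parameter $t^*$ at which the rank of its differential is as large as possible, say $\varrho$. Appending the reversed trajectory does not lower the rank, so we may assume $P(t^*)=x_*$.

The rank equals $\varrho$ near $t^*$, so $P$ maps a neighborhood of $t^*$ onto a $\varrho$-dimensional submanifold through $x_*$. Each $\nabla f_i$ is tangent to it, since otherwise appending the letter $i$ with time zero would raise the rank. By hypothesis $\varrho=n$. Hence there is a continuous map $\psi$ on a closed ball $\mathcal B$, with center $x_*$ and radius $\epsilon>0$, such that $P(\psi(u))=u$.

By the restart scheme in Corollary \ref{cor-sc}, finite $1$-admissible sequences lead from $x^0$ to points $\bar x$ arbitrarily close to $x_*$. For $u\in\mathcal B$, start from $\bar x$ and replace each flow in $P(\psi(u))$ by $N'$ equal Euler steps. Call the endpoint $Q(u)$. The map $Q$ is continuous. Since the fields are Lipschitz, $\|Q(u)-u\|\leq\epsilon$ on $\mathcal B$ once $\bar x$ is close enough to $x_*$ and $N'$ is large enough. By Brouwer's theorem, $u\mapsto x_*+u-Q(u)$ has a fixed point in $\mathcal B$, and there $Q(u)=x_*$.

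We have found a finite $1$-admissible sequence from $x^0$ to $x_*$. The rule follows it, taking $\lambda_k=0$ whenever $i_k$ is not the next required index, and also after $x_*$ is reached. The iterates range over a finite set, and the probability that $x^k\neq x_*$ decays geometrically in $k$.
\end{proof}

\section{Concluding remarks}

The linear rate of RKAS does not extend to all smooth strongly convex sums. Unless each batch contains $\min\{m,n\}$ components, no choice of stepsizes, weights or sampling can replace variance reduction. Adaptive stepsizes still help. Under i.i.d.\ sampling they improve the usual $O(1/k)$ mean squared error of SGD to $O(1/k^2)$, and this order is optimal.

Several points remain open. The bounds in Corollary \ref{cor-sc} differ by a factor $\sqrt m$ in the noise term, and we have not optimized the dependence on $d$. Our lower bound concerns the iterates themselves, whereas the constant-stepsize bound of \cite{CLY23} also covers weighted averages and holds with uniformly bounded noise. Finally, the components in \eqref{def-F} are convex, but only their sum is strongly convex. We do not know whether unrestricted stepsizes always give a linear rate when every component is strongly convex.

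\end{document}
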